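# On the strength of n-path relaxations for the symmetric traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *branch-cut-and-price* (BCP) family of bounds for the *traveling salesman problem* (TSP) adds to the Held-Karp relaxation the requirement that a solution be a convex combination of *n-paths*. We show that every point of the symmetric subtour polytope already meets this requirement. Thus, for symmetric costs, the first BCP bound equals the Held-Karp bound, and the Picard-Queyranne bound never exceeds it. We deduce that eliminating cycles of length $o(n)$ does not improve the asymptotic worst-case ratio on metric instances. We then address a question of Fukasawa, Barboza and Toriello: do symmetric costs make the bound $\mathrm{BCP}_{t+1}$ dominate the *approximate linear programming* bound $\mathrm{ALP}_t$? They do for $t=0$, while for every $t\ge2$ dominance fails on some metric instance. The case $t=1$ remains open.

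## 1 Introduction

An instance of the TSP consists of a depot $0$, cities $N=\{1,\dots,n\}$ with $n\ge2$, and travel costs $c_{ij}$ on $V=\{0\}\cup N$. The goal is a cheapest tour, whose cost we denote by $z^*$. Unless stated otherwise, costs are symmetric, so they are indexed by the edge set $E$ of the complete graph on $V$. We call an instance *metric* if its costs are also nonnegative and obey the triangle inequality; zero distances are allowed. For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$.

The *subtour polytope* $P$ of Dantzig, Fulkerson and Johnson [5] consists of the vectors $x\in\mathbb R^E_+$ with

$$x(\delta(v))=2\qquad v\in V,\tag{1a}$$

$$x(\delta(S))\ge2\qquad \emptyset\ne S\subseteq N.\tag{1b}$$

The minimum of $c\cdot x$ over $P$ is the Held-Karp bound $z_{HK}$ [11].

A second classical relaxation replaces tours by *n-paths*, closed walks from the depot that make $n$ stops but may repeat cities [12]. It underlies the time-dependent formulation of Picard and Queyranne [16] and BCP algorithms for routing [1, 8]. Time-dependent formulations are compared with other formulations in [10, 14]. In practice one also forbids short cycles [13], or selected repetitions as in ng-routes; see [19] for a recent analysis.

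Fukasawa, Barboza and Toriello [7] compare two families of bounds. The bound $\mathrm{BCP}_t$ intersects the Held-Karp relaxation with the convex hull of the $n$-paths that have no cycle of length at most $t$. The bound $\mathrm{ALP}_t$, introduced by Toriello [18], relaxes the TSP's dynamic program. Using asymmetric costs, they show that neither family dominates the other, and in particular that $\mathrm{BCP}_1$ can be strictly stronger than Held-Karp. They leave open whether dominance holds for symmetric costs.

Their computational tables suggest a more basic question. All ten instances there are symmetric, and on every one of them $\mathrm{BCP}_1$ equals the Held-Karp bound although neither is tight. *Can the n-path requirement cut off any point of the symmetric subtour polytope?* We know of no earlier treatment of this question. We obtain three main results:

i) It cannot. Hence $\mathrm{BCP}_1$, $\mathrm{ALP}_0$ and Held-Karp give the same bound for all symmetric costs.

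ii) On metric instances, $\mathrm{BCP}_t$ has the same asymptotic worst-case ratio as Held-Karp when $t=o(n)$. Its asymptotic ratio is at least $4/3$ whenever $n-t\to\infty$.

iii) For every $t\ge2$ there is a metric instance on which $\mathrm{ALP}_t$ is strictly stronger than $\mathrm{BCP}_{t+1}$. For $n\ge10$, $\mathrm{ALP}_4$ can even beat $\mathrm{BCP}_{\lfloor n/2\rfloor-1}$.

The main tool for (i) is a special case of Cunningham and Geelen's description of the path-matching polytope [4]. Result (ii) parallels Cheung's theorem that the ratio $4/3$ survives $o(n)$ rounds of the Lovász-Schrijver procedure [2]. For arbitrary linear formulations of subexponential size, Pelleriti and Pokutta [15] recently proved a lower bound of $1.0088$ on the ratio.

Section 2 defines the bounds and collects three elementary lemmas. Section 3 proves (i) and (ii), Section 4 compares the two families, and Section 5 lists open questions.

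## 2 Preliminaries

### 2.1 Branch-Cut-and-Price

An *n-path* is a sequence $W=(0,v_1,\dots,v_n,0)$ with all $v_i\in N$ and $v_i\ne v_{i+1}$. It is *t-cycle-free* if any two occurrences of the same city are at least $t+1$ positions apart. Every $n$-path is 1-cycle-free. Let $\chi^W_e$ count the traversals of the edge $e$ by $W$, and define

$$B_t=P\cap\operatorname{conv}\{\chi^W: W\text{ is a }t\text{-cycle-free }n\text{-path}\}.$$

For symmetric costs, the bound $z^t_{BCP}$ of [7] is the minimum of $c\cdot x$ over $B_t$. Indeed, a combination of closed walks enters each set as often as it leaves it, so the directed degree and cut constraints used in [7] are equivalent to (1).

We verify membership in $P$ with a standard shrinking rule; see e.g. [3]. When an edge is contracted, the values of parallel edges are added.

**Lemma 1.** *Let $x\ge0$ satisfy (1a). Suppose that repeatedly contracting edges of value 1 yields a vector with all cuts at least 2, as is the case if three vertices remain. Then $x\in P$.*

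*Proof.* Contracting an edge $uv$ of value 1 preserves (1a). Let $u\in S$ and $v\notin S$. If $S\cup v=V$, then $x(\delta(S))=2$. Otherwise $x(\delta(S\cup v))\le x(\delta(S))$, because at least half of the degree of $v$ goes into $S$. So it suffices to check the cuts that do not separate $u$ from $v$. □

### 2.2 Approximate Linear Programming Bounds

The dynamic program has a source $(0,N)$, a sink $(0,\emptyset)$, and a state $(i,U)$ for each current city $i\in N$ and set $U\subseteq N\setminus i$ of unvisited cities. An action moves from $(i,U)$ to $(j,U\setminus j)$ for some $j\in U$, or from $(i,\emptyset)$ to the sink.

Consider a nonnegative flow on the actions that sends one unit out of the source, and let $e(i,U)$ be inflow minus outflow at $(i,U)$. For $0\le t\le(n+1)/2$, the flow is feasible for the primal of $\mathrm{ALP}_t$ if, for every $i\in N$,

$$\sum_U e(i,U)=0,\qquad \sum_{U\ni k}e(i,U)=0\quad(k\in N\setminus i),\tag{2a}$$

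$$e(i,U)=0\quad\text{whenever }|U|\ge n-t\text{ or }|U|\le t-1.\tag{2b}$$

In [7, (5e)-(5f)], the equations (2b) appear summed over supersets and subsets of $U$. That system is triangular, so the two forms are equivalent. In words, (2b) conserves flow exactly at the first $t$ and last $t$ stops.

The *edge vector* of a flow records, for each edge, the total flow on the actions that traverse it. Let $A_t$ be the polytope of edge vectors of feasible flows, so that $z^t_{ALP}=\min\{c\cdot x:x\in A_t\}$. Both $A_t$ and $B_t$ shrink as $t$ grows. By [7, Theorems 3 and 4], $z^0_{ALP}=z_{HK}$, and $z^t_{ALP}=z^*$ for $t=\lfloor(n+1)/2\rfloor$.

Reversing all actions and replacing each state $(i,U)$ by $(i,N\setminus(U\cup i))$ preserves (2) and the edge vector. By averaging, every $x\in A_t$ comes from a *reversible* flow, one that equals its reverse. Such a flow sends $x_{ij}/2$ in each direction along $ij$.

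For $k\in N$, *commodity $k$* is the flow on those actions that start at a state where $k$ is unvisited. We call a set $S\subseteq N$ *tight* if $x(\delta(S))=2$.

**Lemma 2.** *Consider a feasible flow for $\mathrm{ALP}_t$ with edge vector $x$. Each commodity $k$ forms a unit flow from $0$ to $k$ on $V$, and $x\in P$. If $S$ is tight, then no action with positive flow leaves $S$ while a city of $S$ is unvisited.*

*Proof.* By (2a), the total flow is conserved at every city, and commodity $k$ is conserved at every city other than $k$. One unit of commodity $k$ leaves the depot, none returns to it, and none leaves $k$. All flow entering $k$ belongs to commodity $k$. This proves the first claim and (1a).

If $k\in S\subseteq N$, then commodity $k$ has net inflow 1 into $S$, while the total inflow is $x(\delta(S))/2$. This gives (1b). If $S$ is tight, it also shows that no commodity $k$ leaves $S$. □

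**Lemma 3.** *Let $X$ and $Y$ be among the polytopes $A_t$ and $B_t$. If $X\not\subseteq Y$, then some metric instance has $\min_X c\cdot x<\min_Y c\cdot x$.*

*Proof.* Separate a point of $X$ from $Y$ by a hyperplane. Adding a large constant to all of its coefficients makes them metric. This shifts both minima equally, because $x(E)=n+1$ on $P$. □

## 3 On the strength of $\mathrm{BCP}_t$

We first show that the initial member of the family adds nothing to the subtour constraints. Call an $n$-path *basic* if it follows a simple cycle through the depot and, at one city of that cycle, makes some number of round trips along a single edge with both ends in $N$. Throughout, a doubled edge counts as a cycle on two vertices.

**Theorem 4.** *Every point of $P$ is a convex combination of the vectors $\chi^W$ of basic $n$-paths. In particular, $B_1=P$.*

Round trips can only lengthen a cycle by an even amount. We therefore need a cheap cycle that reaches a prescribed city and whose length has the parity of $n+1$.

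For a vertex $s\ne0$, an *s-factor* is a nonnegative integer edge vector with degree 2 at every vertex, in which one cycle contains both $0$ and $s$ and every other cycle has an even number of vertices. The next lemma is essentially the two-path case of the path-matching polytope theorem [4]. We include a proof by the usual shrinking method.

**Lemma 5.** *Let $H$ be a loopless multigraph with distinct vertices $0$ and $s$. Let $P(H)$ be the set of edge vectors $x\ge0$ with degree 2 at every vertex such that $x(\delta(S))\ge2$ whenever*

*a) $s\in S$ and $0\notin S$, or*

*b) $|S|$ is odd and $0,s\notin S$.*

*Then every point of $P(H)$ is a convex combination of $s$-factors.*

*Proof.* We use induction on the number of vertices, and may assume that $x$ is an extreme point of $P(H)$.

Suppose first that no constraint (b) with $|S|\ge3$ holds with equality. Then $x$ is also an extreme point of the polytope $P'(H)$ obtained by dropping (b). By (a) and the max-flow min-cut theorem, there is a flow $\varphi$ of value 2 from $0$ to $s$, with $\varphi_{ij}=-\varphi_{ji}$ and $|\varphi_{ij}|\le x_{ij}$ on each edge.

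Replace each edge $ij$ by two opposite arcs, of values $(x_{ij}+\varphi_{ij})/2$ and $(x_{ij}+\varphi_{ji})/2$. Now $0$ has outdegree 2 and indegree 0, the vertex $s$ has indegree 2 and outdegree 0, and every other vertex has indegree and outdegree 1. These equations define a transportation polytope, so the arc vector is a convex combination of integer solutions.

Each integer solution consists of two internally disjoint paths from $0$ to $s$, together with cycles on the remaining vertices. Forgetting directions turns it into a point of $P'(H)$. Since $x$ is extreme, $x$ is itself such a point. By (b), none of its cycles avoiding $0$ and $s$ is odd. Hence $x$ is an $s$-factor.

Suppose now that $x(\delta(S))=2$ for some $S$ as in (b) with $|S|\ge3$. After contracting $S$, the vector $x$ lies in $P(H/S)$. By induction, there is a random $s$-factor $f$ of $H/S$ whose expectation is this vector.

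Let $H'$ be obtained from $H$ by contracting the complement of $S$ instead. It has an even number of vertices. Edmonds' theorem [6] states that a nonnegative edge vector is a convex combination of perfect matchings if every degree is 1 and every odd set has cut value at least 1. The vector $x/2$ meets these conditions in $H'$, since every odd set or its complement lies in $S$. So there is a random perfect matching $M$ of $H'$ with expectation $x/2$. It contains exactly one edge of $\delta(S)$.

The factor $f$ uses two edges $g,g'\in\delta(S)$, possibly equal. Sample $M$ once conditioned on $g\in M$ and once conditioned on $g'\in M$. Add to $f$ the edges of both samples that lie inside $S$.

The added edges are two matchings, each covering all of $S$ except the end of $g$ or of $g'$, respectively. Together they form even cycles and a path between these two ends with an even number of edges, possibly zero. The contracted vertex is thus replaced by a path with an odd number of vertices, and the result is an $s$-factor of $H$.

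The expectation of this factor equals $x$ on the edges not inside $S$. For an edge $h$ inside $S$, it is

$$\sum_{g\in\delta(S):\,x_g>0}x_g\Pr[h\in M\mid g\in M]=2\Pr[h\in M]=x_h.\qquad\square$$

*Proof of Theorem 4.* Let $x\in P$. By the separation theorem, it suffices to find, for every $c\in\mathbb R^E$, a basic $n$-path $W$ with $c\cdot\chi^W\le c\cdot x$.

Let $ss'$ be a cheapest edge with both ends in $N$. Both $x$ and $\chi^W$ have coordinate sum $n+1$, so we may subtract $c_{ss'}$ from every cost. Then $c_{ss'}=0$, and every edge inside $N$ has nonnegative cost.

The point $x$ satisfies the hypotheses of Lemma 5, so some $s$-factor costs at most $c\cdot x$. Let $C$ be its cycle through $0$ and $s$. The other cycles lie in $N$, so $c(C)\le c\cdot x$. They are also even, so $n+1-|C|$ is even and nonnegative. Follow $C$, and on reaching $s$ make $(n+1-|C|)/2$ round trips to $s'$. This is a basic $n$-path of cost $c(C)$. □

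The linear relaxation of the Picard-Queyranne formulation asks for a convex combination of $n$-paths that visits every city once on average [1, 16]. Let $z_{PQ}$ be its value. This is also the best bound obtainable from shortest $n$-paths with penalties on the cities.

**Corollary 6.** *For symmetric costs, $z_{PQ}\le z^1_{BCP}=z_{HK}=z^0_{ALP}$. For arbitrary directed costs, the $\mathrm{BCP}_1$ bound of [7] is at most the Held-Karp bound of the symmetric costs $(c_{ij}+c_{ji})/2$.*

*Proof.* The first claim follows from Theorem 4 and [7, Theorem 3]. For the second, decompose an optimal point for the symmetrized costs into $n$-paths, and average each $n$-path with its reverse. □

This explains the agreement of the two bounds throughout the tables of [7]. Theorem 4 also limits what the later members of the family can achieve in the worst case.

**Theorem 7.** *Given a metric instance with $m\ge2$ cities and integers $t\ge1$ and $n\ge m\lceil(t+1)/2\rceil$, there is a metric instance with $n$ cities and the same optimal value whose $\mathrm{BCP}_t$ bound is at most the Held-Karp bound of the given instance. Consequently, if $t=o(n)$, the worst-case ratio $z^*/z^t_{BCP}$ over metric instances with $n$ cities tends to the supremum of $z^*/z_{HK}$ over all metric instances.*

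*Proof.* Let $L=\lceil(t+1)/2\rceil$. Replace each city by an ordered list of $L$ coincident copies, and add a list of $n-mL$ cities at the location of the depot. The optimal value does not change.

By Theorem 4, an optimal Held-Karp solution of the given instance is a convex combination of $m$-paths. Expand each $m$-path by first traversing the list at the depot, and then traversing the whole list of a city at each visit to that city. This gives an $n$-path of the same cost. Its repetitions are at least $2L\ge t+1$ positions apart, because consecutive cities of an $m$-path are distinct.

In the resulting convex combination, (1a) holds. The edges within each list have value 1, as does the edge from the depot to its list if that list is nonempty. Contracting them gives back the original solution. By Lemma 1, the combination lies in $B_t$.

If $t=o(n)$, the construction applies to any fixed instance once $n$ is large. The matching upper bound on the ratio follows from $z^t_{BCP}\ge z_{HK}$. □

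At the other end of the family, a variant of the standard three-path example (see e.g. [9]) survives almost until all cycles are forbidden.

**Theorem 8.** *Let $L\ge1$, $n\ge4L+1$ and $t\le n-2L$. Some metric instance with $n$ cities has $z^*/z^t_{BCP}\ge(4L+2)/(3L+3)$.*

*Proof.* Join a left hub to a right hub by three paths, each with $L+1$ edges of unit length, and use shortest-path distances. Place a city at every interior vertex, and let $T_1,T_2,T_3$ list the cities of the three paths from left to right. At the left hub, place the depot and a list $Y$ of $L$ cities. At the right hub, place a list $Z$ of $n-4L$ cities.

A tour induces a connected Eulerian multigraph spanning the three paths. Along each path all multiplicities have the same parity, and this parity is even for at least one path. Such a path omits at most one edge, so it costs at least $2L$. Every path costs at least $L+1$. Hence $z^*\ge4L+2$.

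Writing a bar for a reversed list, consider the $n$-paths

$$(0,\,Y,\,T_1,\,Z,\,\overline{T_2},\,Y,\,0)\qquad\text{and}\qquad(0,\,T_3,\,Z,\,\overline{T_1},\,T_2,\,\overline{T_3},\,0).$$

Their repetitions are at least $n-2L+1$ positions apart, and their average satisfies (1a). The edges within each list have value 1. After contracting them, the pairs $\{0,Y\}$, $\{0,T_3\}$ and $\{T_1,Z\}$ have value 1, and contracting these leaves three vertices. So the average lies in $B_t$. The two $n$-paths cost at most $2(L+1)$ and $4(L+1)$, which gives $z^t_{BCP}\le3L+3$. □

## 4 Incomparability of BCP and ALP under symmetric costs

By Corollary 6, $\mathrm{BCP}_1$ can no longer beat any ALP bound once costs are symmetric. We now show that $\mathrm{BCP}_2$ can, and then that the ALP family can beat much later members of the BCP family. By Lemma 3, it suffices each time to exhibit a point of one polytope outside the other.

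Two of our examples use the following point $x(a,b)$, where $a,b\ge1$ and $n=a+b+4$. It has:

- a path of edges of value 1 from the depot through $a$ cities, ending at a city $u$;
- a second such path through $b$ other cities, ending at a city $w$;
- edges $pp'$ and $qq'$ of value 1 on the four remaining cities;
- value $1/2$ on the edges of the triangles $upq$ and $wp'q'$.

All other edges have value 0. Contracting the edges of value 1 leaves three vertices, so $x(a,b)\in P$.

### 4.1 $\mathrm{BCP}_2$ can be strictly better than $\mathrm{ALP}_t$

Let $n\ge7$, $b=\lfloor(n-5)/2\rfloor$ and $a=n-4-b$, so that $a-b\in\{1,2\}$.

We first show that $x(a,b)\notin B_2$. Suppose it were a convex combination of 2-cycle-free $n$-paths, and let $ij$ be an edge of value 1 with $i\in N$. Each visit to $i$ uses $ij$ at most once, counting both arrival and departure. The average numbers of visits to $i$ and of traversals of $ij$ both equal 1. So in every $n$-path of the combination, each visit to $i$ uses $ij$ exactly once.

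Such an $n$-path runs from the depot straight to $u$ or $w$. It then alternates between triangle edges and the edges $pp'$, $qq'$, crossing the latter $k$ times in total. Finally it runs from $u$ or $w$ straight back to the depot.

If it leaves and returns along different paths, then $k$ is odd, yet $a+b+2k=n$ gives $k=2$. If it uses the same path twice, then $k$ is even, yet $2a+2k=n$ or $2b+2k=n$ gives $k=2\mp(a-b)/2$. Neither value is an even integer. So no such $n$-path exists.

Next we show that $x(a,b)\in A_t$ for $t\le b$. Let $D$ be the set of $b$ cities on the path ending at $w$. Send one unit of flow from the source along the first path to $u$. From there, send $1/4$ along each of the routes

$$(u,p,p',q',q),\qquad(u,q,q',p',p),\qquad(u,p),\qquad(u,q),$$

and let it stop at the end of the route. Start $1/4$ of new flow at each of the states

$$(p,D\cup\{q,q'\}),\qquad(p,D\cup\{p'\}),\qquad(q,D\cup\{p,p'\}),\qquad(q,D\cup\{q'\}).$$

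Route these flows along $(p,q,q')$, $(p,p')$, $(q,p,p')$ and $(q,q')$, respectively, and then through $w$ and the rest of $D$ to the sink. The edge vector of the total flow is $x(a,b)$.

Only states at $p$ and $q$ are unbalanced. At $p$, the value $e(p,U)$ is $1/4$ for $U=D$ and $U=D\cup\{p',q,q'\}$, and it is $-1/4$ for $U=D\cup\{q,q'\}$ and $U=D\cup\{p'\}$. This satisfies (2a), and the city $q$ is symmetric. All unbalanced states have $t\le|U|\le b+3\le n-t-1$, so (2b) holds too. We have proved the following.

**Proposition 9.** *For $n\ge7$ and $t\le\lfloor(n-5)/2\rfloor$, some metric instance with $n$ cities has $z^2_{BCP}>z^t_{ALP}$.*

### 4.2 $\mathrm{ALP}_t$ can be strictly better than $\mathrm{BCP}_{t+k}$

Theorem 8 already separates the last, exact member of the ALP family from most of the BCP family when $n$ is large. The next theorem shows that a fixed member suffices against roughly the first half of the BCP family.

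**Theorem 10.**

*a) For every $n\ge10$, some metric instance with $n$ cities has $z^4_{ALP}>z^{\lfloor n/2\rfloor-1}_{BCP}$.*

*b) Some metric instance with $n=6$ cities has $z^2_{ALP}>z^4_{BCP}$.*

*Proof.* (a) Let $L=\lfloor n/2\rfloor-4\ge1$. Take two sets of cities $R=\{r_1,\dots,r_4\}$ and $R'=\{r'_1,\dots,r'_4\}$, and two lists $D$ and $D'$ of $L$ cities each. Let $x$ be the average of the $n$-paths

$$(0,\ r_1,r_2,r_3,r_4,\ D',\ r'_2,r'_1,r'_4,r'_3,\ D',\ 0),$$

$$(0,\ r'_1,r'_2,r'_3,r'_4,\ D,\ r_2,r_1,r_4,r_3,\ D,\ 0).$$

If $n$ is odd, insert the one remaining city as the last stop of both. The set $R$ acts as a two-way switch, in the spirit of the diamonds of Papadimitriou and Steiglitz [17].

Repetitions are $L+4=\lfloor n/2\rfloor$ positions apart, and $x$ satisfies (1a). Contracting edges of value 1 successively shrinks $\{r_1,r_2\}$, $\{r_3,r_4\}$, $R$, $D$ and $R\cup D$ to single vertices, so these sets are tight. Do the same for the primed sets, and contract the extra city, if any, into the depot. Three vertices remain, so $x\in B_{\lfloor n/2\rfloor-1}$.

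Suppose that $x$ is the edge vector of a reversible feasible flow for $\mathrm{ALP}_4$. Positive flow enters the state $(r_1,N\setminus r_1)$. By (2b), it continues from each of its first four stops to an unvisited city, along an edge in the support of $x$. Lemma 2 determines each move:

- From $r_1$ it must stay in $\{r_1,r_2\}$, so it goes to $r_2$.
- From $r_2$ it must stay in $R$. The only unvisited neighbor of $r_2$ in $R$ is $r_3$.
- From $r_3$ it must stay in $\{r_3,r_4\}$, so it goes to $r_4$.
- From $r_4$ it must stay in $R\cup D$, because $D$ is unvisited.

The neighbors of $r_4$ are $r_1$, $r_3$ and the first city of $D'$, so the last move is impossible. Hence $x\notin A_4$.

(b) The point $x(1,1)$ is the average of the 4-cycle-free 6-paths

$$(0,u,p,p',q',q,u,0)\qquad\text{and}\qquad(0,w,p',p,q,q',w,0),$$

so it lies in $B_4$. Like the $n$-paths in [7, Theorem 6], each of these repeats only its first city.

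Suppose that $x(1,1)$ is the edge vector of a reversible feasible flow for $\mathrm{ALP}_2$. The move from $0$ to $u$ carries $1/2$. By (2b), this flow continues to $p$ and $q$, and it must split equally because each of these moves carries $1/4$ in total. By (2b) and Lemma 2, it then goes from $p$ to $p'$ and from $q$ to $q'$. The same reasoning applies at $w$. So each of the initial segments

$$(0,u,p,p'),\qquad(0,u,q,q'),\qquad(0,w,p',p),\qquad(0,w,q',q)$$

carries $1/4$. By reversibility, so does each of their reverses, as a final segment.

These segments account for all flow on the edges $pp'$ and $qq'$. In them, $w$ is unvisited on every move from $p$ to $p'$ or from $q$ to $q'$, and visited on every opposite move. Commodity $w$ therefore has net inflow 1 into $\{w,p',q'\}$ through these two edges. It has a further net inflow of $1/2$ through the edge $0w$, and no other edge of the support leaves this set. The total of $3/2$ contradicts Lemma 2. Hence $x(1,1)\notin A_2$. □

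**Corollary 11.** *For every $t\ge2$, some metric instance has $z^t_{ALP}>z^{t+1}_{BCP}$. For $t\ge4$ and $k\ge0$, there is a metric instance with $z^t_{ALP}>z^{t+k}_{BCP}$ for every $n\ge2(t+k)+2$.*

*Proof.* Both families are nondecreasing in $t$. Apply Theorem 10(b) for $t\in\{2,3\}$, and Theorem 10(a) for $t\ge4$. □

## 5 Conclusions

For symmetric costs, the BCP and ALP families start from the same bound, because the subtour constraints alone guarantee a decomposition into $n$-paths. The $n$-paths in this decomposition repeat at most one edge. A pricing rule must therefore exclude some of these basic $n$-paths before it can improve on Held-Karp, and Proposition 9 shows that forbidding 2-cycles is enough on some instances. Further along, the two families are incomparable even on metric instances.

Our comparison leaves one pair undecided: we do not know whether $z^2_{BCP}\ge z^1_{ALP}$ for all symmetric costs. Our example for $t=2$ and $t=3$ has only six cities, so dominance at these levels could still hold for large $n$. Finally, the costs in Section 4 come from a separation argument, and we have not estimated the resulting gaps. It would be interesting to determine the largest ratio $z^2_{BCP}/z_{HK}$ on metric instances, in the manner of Goemans' analysis of valid inequalities [9].

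## References

[1] H. Abeledo, R. Fukasawa, A. Pessoa, and E. Uchoa. The time dependent traveling salesman problem: polyhedra and algorithm. *Mathematical Programming Computation*, 5:27–55, 2013.

[2] K.K.H. Cheung. On Lovász-Schrijver lift-and-project procedures on the Dantzig-Fulkerson-Johnson relaxation of the TSP. *SIAM Journal on Optimization*, 16:380–399, 2005.

[3] H. Crowder and M.W. Padberg. Solving large-scale symmetric travelling salesman problems to optimality. *Management Science*, 26:495–509, 1980.

[4] W.H. Cunningham and J.F. Geelen. The optimal path-matching problem. *Combinatorica*, 17:315–337, 1997.

[5] G. Dantzig, D. Fulkerson, and S. Johnson. Solution of a large-scale traveling-salesman problem. *Journal of the Operations Research Society of America*, 2:393–410, 1954.

[6] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards*, 69B:125–130, 1965.

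[7] R. Fukasawa, A.S. Barboza, and A. Toriello. On the strength of approximate linear programming relaxations for the traveling salesman problem. Manuscript, 2016.

[8] R. Fukasawa, H. Longo, J. Lysgaard, M. de Aragão, M. Reis, E. Uchoa, and R. Werneck. Robust branch-and-cut-and-price for the capacitated vehicle routing problem. *Mathematical Programming*, 106:491–511, 2006.

[9] M.X. Goemans. Worst-case comparison of valid inequalities for the TSP. *Mathematical Programming*, 69:335–349, 1995.

[10] L. Gouveia and S. Voß. A classification of formulations for the (time-dependent) traveling salesman problem. *European Journal of Operational Research*, 83:69–82, 1995.

[11] M. Held and R.M. Karp. The traveling-salesman problem and minimum spanning trees. *Operations Research*, 18:1138–1162, 1970.

[12] D. Houck, J.C. Picard, M. Queyranne, and R.R. Vemuganti. The traveling salesman problem and shortest n-paths. Technical report, University of Maryland, 1977.

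[13] S. Irnich and D. Villeneuve. The shortest-path problem with resource constraints and k-cycle elimination for k ≥ 3. *INFORMS Journal on Computing*, 18:391–406, 2006.

[14] M. Padberg and T.-Y. Sung. An analytical comparison of different formulations of the travelling salesman problem. *Mathematical Programming*, 52:315–357, 1991.

[15] N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[16] J.C. Picard and M. Queyranne. The time-dependent traveling salesman problem and its application to the tardiness problem in one-machine scheduling. *Operations Research*, 26:86–110, 1978.

[17] C.H. Papadimitriou and K. Steiglitz. Some examples of difficult traveling salesman problems. *Operations Research*, 26:434–443, 1978.

[18] A. Toriello. Optimal toll design: a lower bound framework for the asymmetric traveling salesman problem. *Mathematical Programming*, 144:247–264, 2014.

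[19] What should a column remember? An anatomy of the ng-route relaxation. arXiv:2612.19839, 2026.
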